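\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}

\newcommand{\vt}{\bm{\vartheta}}
\newcommand{\vh}{\widehat{\bm{\vartheta}}}
\newcommand{\vi}{\widehat{\bm{\vartheta}}^{\,\mathrm{ini}}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trans}{^{\mathrm{T}}}
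\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Consistency for Heterogeneity Pursuit\\
in Mixture Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a population consists of latent clusters, a predictor may have no effect,
one common effect, or effects that differ among the clusters. Li, Yu, Zhao, Yao,
Aseltine and Chen showed that a mixture regression with an adaptive generalized
lasso penalty estimates the effects at the $\sqrt n$ rate and consistently tells
the three cases apart. Their argument for selection rests on an irrepresentable
condition taken from the theory of the clustered lasso. We give a short,
self-contained proof. The effects have finitely many sign patterns, and we fix one
parameter vector for each. A single directional derivative along such a vector
bounds the penalty weight of every selected effect by a constant times the norm of
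the score. The rest of the proof uses only Taylor's formula, the law of large
numbers and Markov's inequality. It needs a slightly weaker tuning condition,
allows infinite weights, and applies to every $\sqrt n$-consistent local maximizer.

\medskip\noindent
\textit{Key words}: Adaptive lasso; Finite mixture model; Generalized lasso;
Selection consistency.
\end{abstract}

\section{Introduction}

Finite mixture regression describes a population in which the relation between a
response and its predictors changes from one unobserved cluster to another.
Penalized likelihood is a standard way to select the predictors in such a model
\citep{khalili2007,stadler2010}. \citet{li2022} asked in addition which of the
selected predictors are \textit{sources of heterogeneity}. They split each
coefficient into a common effect and cluster-specific effects with sum zero, and
placed an adaptive $\ell_1$ penalty on all the effects. Their main result,
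Theorem~2 of that paper, states that in fixed dimension some local maximizer is
$\sqrt n$-consistent and finds exactly the nonzero effects with probability tending
to one.

For a penalty on individual coordinates, results of this kind have a familiar proof
\citep{fan2001,zou2006}. If a null coefficient is estimated to be nonzero,
differentiating in that coordinate equates a small score with a large penalty slope,
which is impossible. Here that step is not available. The penalized effects are
linearly dependent, so a cluster-specific effect cannot be moved alone, and
shrinking it may raise the penalty on the others.

This obstacle has been handled in several ways. \citet{she2010} studied general
penalty matrices in linear regression. The proof sketched by \citet{li2022} follows
the proofs of She's Theorems~3.1 and~3.2: it passes through an irrepresentable
condition involving a Moore--Penrose inverse, and then argues that adaptive weights
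satisfy the condition. \citet{bondell2009}, \citet{gertheiss2010} and
\citet{viallon2016} proved oracle properties for convex losses with adaptive
penalties on differences of coefficients. For general losses and a fixed polyhedral
penalty, \citet{hejny2025} found the limiting distribution of the selected pattern,
using weak convergence, subdifferentials and a projection onto the pattern space.

In this note we recover the familiar proof by changing the direction of
differentiation. We move against a vector whose effects have \textit{the same signs
as the estimated effects}. Then every nonzero effect shrinks and every zero effect
stays at zero, so no term of the penalty can offset another. There are finitely many
sign patterns, so these vectors can be chosen before the data are seen. The geometry
behind this step is well known: a polyhedral penalty is linear on each of finitely
many pattern classes; see \citet{tibshirani2011}, \citet{vaiter2015} and especially
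\citet{graczyk2023}. What we add is its use to obtain a bound that is uniform in the
weights (Proposition~\ref{prop:key}), which replaces both steps of the argument
through the irrepresentable condition. The comparison of score and weight is that of
\citet{fan2001} and \citet{zou2006}, and the rate comes from the standard basic
inequality \citep[see, e.g.,][]{buhlmann2011}. No result from these works is assumed.

\section{Mixture Effects Model}\label{sec:model}

\subsection{Finite Mixture Regression and Sources of Heterogeneity}

Let $y\in\R$ be the response and $\bx\in\R^p$ the predictors. In the scaled
parameterization of \citet{stadler2010}, a normal mixture regression with $m$
components has conditional density
\begin{equation}\label{eq:model}
f(y\mid\bx,\vt)=\sum_{j=1}^m\pi_j\frac{\rho_j}{\sqrt{2\pi}}
\exp\Bigl\{-\frac12(\rho_jy-\bx\trans\bphi_j)^2\Bigr\},
\end{equation}
where $\bphi_j=(\phi_{1j},\ldots,\phi_{pj})\trans$, $\rho_j>0$, $\pi_j>0$ and
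$\sum_j\pi_j=1$. The vector of free parameters,
$\vt=(\bphi_1,\ldots,\bphi_m;\pi_1,\ldots,\pi_{m-1};\rho_1,\ldots,\rho_m)$, ranges
over an open set $\Omega\subset\R^{\nu}$ with $\nu=pm+2m-1$. The function $\log f$
is smooth in $\vt$ on $\Omega$. The true value is denoted by $\vt^*$.

The common and the cluster-specific effects of the predictor $x_k$ are
\[
\beta_{0k}=\frac1m\sum_{j=1}^m\phi_{kj},\qquad
\beta_{jk}=\phi_{kj}-\beta_{0k}\quad(j=1,\ldots,m).
\]
In the terminology of \citet{li2022}, $x_k$ is relevant when one of
$\beta_{0k},\ldots,\beta_{mk}$ is nonzero, and is a scaled source of heterogeneity
when one of $\beta_{1k},\ldots,\beta_{mk}$ is nonzero. The $q=p(m+1)$ effects are
linear in $\vt$, so we list them as $\bD\vt$, where $\bD$ is a fixed matrix with
rows $\bd_1\trans,\ldots,\bd_q\trans$. The relevant predictors and the sources of
heterogeneity can both be read from the set
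\[
\cS=\{a:\bd_a\trans\vt^*\neq0\}.
\]

\subsection{Regularized Estimation and a Bound on the Selected Weights}

Given observations $(y_i,\bx_i)$, $i=1,\ldots,n$, the generalized lasso criterion of
\citet[eq.~(2.6)]{li2022}, divided by $n$, is
\begin{equation}\label{eq:crit}
Q(\vt)=L(\vt)-\cP(\vt),\qquad
L(\vt)=\frac1n\sum_{i=1}^n\log f(y_i\mid\bx_i,\vt),\qquad
\cP(\vt)=\sum_{a=1}^q\lambda w_a|\bd_a\trans\vt|.
\end{equation}
Here $\lambda\ge0$ is the tuning parameter. The non-adaptive weights ($\gamma=0$)
are $w_a=1$. The adaptive weights ($\gamma>0$) are $w_a=|\bd_a\trans\vi|^{-\gamma}$
for an initial estimator $\vi$. A sparse initial estimator gives some infinite
weights. We allow this, with the convention $0\cdot\infty=0$, and require a local
maximizer to have a finite value of $Q$. The penalty $\cP:\R^\nu\to[0,\infty]$ is
convex and lower semicontinuous.

The following deterministic fact is the main step.

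\begin{proposition}\label{prop:key}
There is a constant $C$, depending only on $\bD$, such that for any data, tuning
parameter and weights, every local maximizer $\vt$ of \eqref{eq:crit} satisfies
\[
\lambda w_a\le C\,\|\nabla L(\vt)\|\qquad\text{whenever }\bd_a\trans\vt\neq0 .
\]
\end{proposition}

\begin{proof}
As $\bu$ ranges over $\R^\nu$, the vector $\sgn(\bD\bu)\in\{-1,0,1\}^q$ takes
finitely many values. For each such value $\bs$, fix $\bu_{\bs}$ with
$\sgn(\bD\bu_{\bs})=\bs$, scaled so that every nonzero entry of $\bD\bu_{\bs}$ has
absolute value at least one. Let $C=\max_{\bs}\|\bu_{\bs}\|$.

Given a local maximizer $\vt$, take $\bu=\bu_{\bs}$ with $\bs=\sgn(\bD\vt)$. The
vectors $\bD\bu$ and $\bD\vt$ have the same zeros and the same signs. Hence
$\cP(\bu)<\infty$, and $\cP(\vt-t\bu)=\cP(\vt)-t\cP(\bu)$ for small $t>0$. The
inequality $Q(\vt-t\bu)\le Q(\vt)$ thus reads $t\cP(\bu)\le L(\vt)-L(\vt-t\bu)$.
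Divide by $t$ and let $t\downarrow0$. If $\bd_a\trans\vt\ne0$, then
$|\bd_a\trans\bu|\ge1$, and so
\[
\lambda w_a\le\cP(\bu)\le\bu\trans\nabla L(\vt)\le C\,\|\nabla L(\vt)\|.\qedhere
\]
\end{proof}

For example, let $p=1$ and $m=3$, and suppose that the estimated effects
$(\beta_{01};\beta_{11},\beta_{21},\beta_{31})$ have signs $(0;+,+,-)$. Then one can
take the regression part of $\bu$ to be $(1,1,-2)$, however small or unequal the
estimated effects are.

\section{Asymptotic Properties}\label{sec:theory}

As in \citet{li2022}, the design is random, and $p$ and $m$ stay fixed as
$n\to\infty$. An estimator $\vh$ is $\sqrt n$-consistent if
$\sqrt n(\vh-\vt^*)=O_p(1)$. As usual in this literature, calling an estimator a
local maximizer means that it is one with probability tending to one. We write
$\widehat{\cS}=\{a:\bd_a\trans\vh\ne0\}$.

\begin{theorem}[Estimation]\label{thm:rate}
In model \eqref{eq:model}, assume Conditions \ref{cond:a}--\ref{cond:c} of
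Section~\ref{app:cond}, and let $\lambda=O(n^{-1/2})$. Suppose either that
$\gamma=0$, or that $\gamma>0$ and $\vi$ is $\sqrt n$-consistent. Then
\eqref{eq:crit} has a $\sqrt n$-consistent local maximizer.
\end{theorem}

\begin{theorem}[Selection]\label{thm:select}
Under the assumptions of Theorem~\ref{thm:rate}, let $\gamma>0$ and
$n^{(\gamma+1)/2}\lambda\to\infty$. Then every $\sqrt n$-consistent local maximizer
$\vh$ of \eqref{eq:crit} satisfies $\Prob(\widehat{\cS}=\cS)\to1$.
\end{theorem}

The case $\gamma=0$ of Theorem~\ref{thm:rate} is Theorem~1 of \citet{li2022}. The
case $\gamma>0$ and Theorem~\ref{thm:select} together give their Theorem~2, which
assumes $\sqrt n\lambda\to0$ and asserts the existence of one local maximizer with
both properties. Complete proofs are in Section~\ref{app:proofs}.

\section{Discussion}

The proof is short because the linear dependence among the effects is dealt with
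before any probability enters. Proposition~\ref{prop:key} does not mention $\vt^*$,
$\cS$ or the Fisher information. It therefore requires no estimator restricted to
the true model, no projection onto that model, no subgradient or generalized
inverse, and no limiting distribution. Once it is known, selection is proved exactly
as for the ordinary adaptive lasso.

No property of $\bD$ is used except that it is fixed, and no property of the normal
mixture is used except smoothness and the regularity conditions. The same proofs
thus cover any fixed penalty matrix in any smooth parametric model that meets those
conditions. The limitations of the original theorem remain. The dimension is fixed,
and, as \citet{stadler2010} stress for results of this type, nothing guarantees that
an algorithm will reach the local maximizer near $\vt^*$.

\section*{Supplementary Materials}
\appendix

\section{Proofs of the Main Theorems}\label{app:proofs}

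\subsection{Regularity Conditions}\label{app:cond}

\citet{li2022} assume conditions (A)--(C) of \citet{fan2001} for the joint density of
$\bV=(y,\bx)$. We list only the parts that we need. The law of $\bx$ does not depend
on $\vt$, so the joint log-density has the same derivatives in $\vt$ as
$\ell(\bV,\vt)=\log f(y\mid\bx,\vt)$. Expectations are taken under $\vt^*$, and
$\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

\begin{condition}\label{cond:a}
The observations $\bV_i=(y_i,\bx_i)$ are independent copies of $\bV$. Moreover,
$\E\nabla\ell(\bV,\vt^*)=\mathbf 0$ and
\[
\bI^*:=\E\{\nabla\ell(\bV,\vt^*)\nabla\ell(\bV,\vt^*)\trans\}
=-\E\nabla^2\ell(\bV,\vt^*).
\]
\end{condition}

\begin{condition}\label{cond:b}
The matrix $\bI^*$ is finite and positive definite.
\end{condition}

\begin{condition}\label{cond:c}
For almost every $\bV$ and all $\vt$ in an open neighborhood $\omega\subset\Omega$ of
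$\vt^*$, we have $|\partial_j\partial_k\partial_l\,\ell(\bV,\vt)|\le M_{jkl}(\bV)$,
where $\E M_{jkl}(\bV)<\infty$ for all $j,k,l$.
\end{condition}

We use the conditions through two standard consequences. First,
$\E\|\nabla L(\vt^*)\|^2=\tr(\bI^*)/n$, so Markov's inequality gives
\begin{equation}\label{eq:score}
\|\nabla L(\vt^*)\|=O_p(n^{-1/2}).
\end{equation}
Second, let $3\kappa>0$ be the smallest eigenvalue of $\bI^*$, and put
$M=\sum_{j,k,l}M_{jkl}$. Fix a closed ball $B\subset\omega$ centered at $\vt^*$ whose
radius $r>0$ satisfies $r\,\E M(\bV)<\kappa$. By the mean value theorem, applied to
each entry, and the law of large numbers,
\[
\sup_{\vt\in B}\|\nabla^2L(\vt)+\bI^*\|
\le\|\nabla^2L(\vt^*)+\bI^*\|+\frac rn\sum_{i=1}^nM(\bV_i)
\ \xrightarrow{\ p\ }\ r\,\E M(\bV)<\kappa .
\]
With $K=\|\bI^*\|+\kappa$, it follows that with probability tending to one,
\begin{equation}\label{eq:hess}
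\text{all eigenvalues of }-\nabla^2L(\vt)\text{ lie in }[2\kappa,K]
\text{ for every }\vt\in B.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
For $a\in\cS$, the weight $w_a$ converges in probability to
$|\bd_a\trans\vt^*|^{-\gamma}<\infty$. So with probability tending to one, $Q(\vt^*)$
is finite and \eqref{eq:hess} holds. On this event, let $\vh$ maximize the upper
semicontinuous function $Q$ over the compact set $B$. Off the event, put
$\vh=\vt^*$.\footnote{The maximizer is unique, since $L$ is strictly concave on $B$
and $\cP$ is convex. It is therefore measurable. Indeed, it lies in a closed set $F$
exactly when $\sup_{B\cap F}Q=\sup_BQ$, and once the set of infinite weights is
specified, these are suprema of a continuous function over fixed compact sets.}

Write $\bh=\vh-\vt^*$. The terms of $\cP$ with $a\notin\cS$ vanish at $\vt^*$ and are
nonnegative at $\vh$. Thus, on the event, Taylor's formula and the triangle
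inequality give
\[
0\le Q(\vh)-Q(\vt^*)\le
\bh\trans\nabla L(\vt^*)-\kappa\|\bh\|^2+\lambda\sum_{a\in\cS}w_a|\bd_a\trans\bh| .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:score} and $\lambda=O(n^{-1/2})$,
\[
\kappa\|\bh\|\le\|\nabla L(\vt^*)\|+\lambda\sum_{a\in\cS}w_a\|\bd_a\|=O_p(n^{-1/2}).
\]
So $\vh$ is $\sqrt n$-consistent. With probability tending to one it lies in the
interior of $B$, and is then a local maximizer of $Q$ on $\Omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}

\begin{proof}
If $a\in\cS$, then $\bd_a\trans\vh\to\bd_a\trans\vt^*\neq0$ in probability, so
$\Prob(a\in\widehat{\cS})\to1$.

Now let $a\notin\cS$. With probability tending to one, $\vh\in B$ and
\eqref{eq:hess} holds, in which case
$\|\nabla L(\vh)\|\le\|\nabla L(\vt^*)\|+K\|\vh-\vt^*\|$. Hence
$\|\nabla L(\vh)\|=O_p(n^{-1/2})$. Also
$1/w_a=|\bd_a\trans(\vi-\vt^*)|^{\gamma}=O_p(n^{-\gamma/2})$. Therefore
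\[
\frac{C\,\|\nabla L(\vh)\|}{\lambda w_a}
=O_p\Bigl(\frac1{n^{(\gamma+1)/2}\lambda}\Bigr)=o_p(1).
\]
By Proposition~\ref{prop:key}, this ratio is at least one whenever $\vh$ is a local
maximizer and $a\in\widehat{\cS}$. So $\Prob(a\in\widehat{\cS})\to0$. A union bound
over the $q$ indices gives $\Prob(\widehat{\cS}=\cS)\to1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bondell and Reich(2009)]{bondell2009}
Bondell, H.~D. and B.~J. Reich (2009).
Simultaneous factor selection and collapsing levels in ANOVA.
\textit{Biometrics} 65, 169--177.

\bibitem[B\"uhlmann and van de Geer(2011)]{buhlmann2011}
B\"uhlmann, P. and S. van de Geer (2011).
\textit{Statistics for High-Dimensional Data}. Springer.

\bibitem[Fan and Li(2001)]{fan2001}
Fan, J. and R. Li (2001).
Variable selection via nonconcave penalized likelihood and its oracle properties.
\textit{Journal of the American Statistical Association} 96, 1348--1360.

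\bibitem[Gertheiss and Tutz(2010)]{gertheiss2010}
Gertheiss, J. and G. Tutz (2010).
Sparse modeling of categorial explanatory variables.
\textit{Annals of Applied Statistics} 4, 2150--2180.

\bibitem[Graczyk et~al.(2023)]{graczyk2023}
Graczyk, P., U. Schneider, T. Skalski, and P. Tardivel (2023).
A unified framework for pattern recovery in penalized and thresholded estimation and
its geometry. arXiv:2307.10158.

\bibitem[Hejn\'y et~al.(2025)]{hejny2025}
Hejn\'y, I., J. Wallin, and M. Bogdan (2025).
Asymptotic distribution of low-dimensional patterns induced by non-differentiable
regularizers under general loss functions. arXiv:2506.12621.

\bibitem[Khalili and Chen(2007)]{khalili2007}
Khalili, A. and J. Chen (2007).
Variable selection in finite mixture of regression models.
\textit{Journal of the American Statistical Association} 102, 1025--1038.

\bibitem[Li et~al.(2022)]{li2022}
Li, Y., C. Yu, Y. Zhao, W. Yao, R.~H. Aseltine, and K. Chen (2022).
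Pursuing sources of heterogeneity in modeling clustered population.
\textit{Biometrics} 78, 716--729. arXiv:2003.04787.

\bibitem[She(2010)]{she2010}
She, Y. (2010).
Sparse regression with exact clustering.
\textit{Electronic Journal of Statistics} 4, 1055--1096.

\bibitem[St\"adler et~al.(2010)]{stadler2010}
St\"adler, N., P. B\"uhlmann, and S. van de Geer (2010).
$\ell_1$-penalization for mixture regression models.
\textit{TEST} 19, 209--256.

\bibitem[Tibshirani and Taylor(2011)]{tibshirani2011}
Tibshirani, R.~J. and J. Taylor (2011).
The solution path of the generalized lasso.
\textit{Annals of Statistics} 39, 1335--1371.

\bibitem[Vaiter et~al.(2015)]{vaiter2015}
Vaiter, S., M. Golbabaee, J. Fadili, and G. Peyr\'e (2015).
Model selection with low complexity priors.
\textit{Information and Inference} 4, 230--287.

\bibitem[Viallon et~al.(2016)]{viallon2016}
Viallon, V., S. Lambert-Lacroix, H. Hoefling, and F. Picard (2016).
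On the robustness of the generalized fused lasso to prior specifications.
\textit{Statistics and Computing} 26, 285--301.

\bibitem[Zou(2006)]{zou2006}
Zou, H. (2006).
The adaptive lasso and its oracle properties.
\textit{Journal of the American Statistical Association} 101, 1418--1429.

\end{thebibliography}

\end{document}
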